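# Median and Mode in the Capacitated Traveling Salesmen Location Problem with Capacity of Order √n

Claude

*Autonomous unpublished manuscript*

**Abstract** A facility is placed in the unit square before $n$ customers are drawn independently from a continuous positive density $f$. The customers are then served by optimal tours from the facility, with at most $q$ customers per tour. We let $n\to\infty$ with $q/\sqrt n\to c$ and ask which location minimizes the expected length. For small $c$ it is close to the median of the demand, the location that the classical cost formula recommends for every $c$. We prove that it tends instead to the set of modes of $f$ as $c\to\infty$ outside a fixed set of logarithmic density zero. For all large $c$, without exception, the expected cost exceeds that of a single traveling salesman tour by an amount between constant multiples of $\sqrt n\,c^{-2}$ and $\sqrt n\,c^{-2}(\log c)^{3/2}$. The classical upper bound is of order $\sqrt n/c$. The key step shows that any tour visiting all cells of a square grid can be turned into $k$ crossings of the square, all horizontal or all vertical, by $O(k^2)$ local connections and a boundary correction.

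**Keywords** Facility Location · Traveling Salesmen Location Problem · Capacitated Vehicle Routing · Probabilistic Analysis

**Mathematics Subject Classification** 90B80 · 90B06 · 90C15 · 60D05

## 1 Introduction

Location–routing problems ask where to place a facility when deliveries are made on tours; see [1] for a survey. The basic stochastic model is the *Traveling Salesman Location Problem* of Burness and White [2]. The facility is fixed first, and a random set of customers is then visited in one tour. Heuristics with worst-case guarantees are given in [3, 4]. Simchi-Levi [5] added a limit $q$ on the number of customers per tour, obtaining the *Capacitated Traveling Salesmen Location Problem*.

The objective of this problem is an average of optimal routing costs, and it is usually replaced by something simpler. The heuristic of [5] combines the mean distance to the customers with the distance to the nearest one. Bertazzi and Maggioni [6], whose paper is our starting point, study a version with a service zone and recourse. They price the routes by a formula derived from [7, 8],
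$$2\bar d\,\frac nq+0.57\sqrt{nA},$$
where $\bar d$ is the mean distance to the facility and $A$ is the area served. They show that the heuristic of [5] can be arbitrarily bad in their model. It remains to determine where the facility should be when the cost is the true length of the optimal tours. With many tours, both the formula and the heuristic point to the minimizer of $\bar d$, that is, the *median* or Weber point.

The bounds of [9, 10] justify this choice when $q$ is much smaller than $\sqrt n$, and Rhee [11] obtained a finer expansion of the cost for fixed $q$. When $q$ is of order $\sqrt n$, these bounds no longer agree. In that range, Mathieu and Zhou [12] showed that collecting customers on the way to a distant district gives a first-order saving, and Nie and Zhou [13] proved a stronger lower bound. Both papers take the facility as given. For optimal layouts of many facilities in an uncapacitated model, see [14].

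We study the true expected cost for independent customers with a continuous positive density $f$ on the unit square. We first let $n\to\infty$ with $q/\sqrt n\to c$, and then let $c$ grow. Write $m=n/q$ for the number of full tours needed. We prove the following.

1. For every large $c$ and every location in the square, the expected cost exceeds that of one uncapacitated tour by at least order $m^2/\sqrt n$ and at most order $(\log c)^{3/2}m^2/\sqrt n$. The lower bound can also be deduced from [13]. The upper bound replaces the classical term $2\bar d\,m$, which is linear in the number of tours.

2. There are a function $\Phi$ and a set $\mathcal E$ of logarithmic density zero, both independent of $f$, with the following property. As $c\to\infty$ outside $\mathcal E$, the excess at an interior location $x$ is
$$(1+o(1))\,\Phi(c)\,\frac{m^2}{\sqrt{n f(x)}}.$$

3. In the same limit, the optimal locations tend to the set of *modes* of $f$. If the density is $f_\omega$ with probability $P_\omega$, for finitely many realizations $\omega$, they tend to the minimizers of $\sum_\omega P_\omega f_\omega^{-1/2}$.

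Thus the distance to the customers disappears from the leading term of the excess. The reason is that vehicles can cross populated ground almost for free by serving it as they go. We show that sending $j$ paths per unit width through customers of unit density costs only $O(j^2\sqrt{\log(1/j)})$ per unit area beyond the cost of visiting those customers. This is nearly quadratic, and it forces the excess to concentrate near the facility for most values of $c$.

The combinatorial step combines augmenting paths [15] with planar duality, in the spirit of the duality of extremal length [16]. We also use Karp's patching argument [17], and the method of cell problems familiar from stochastic homogenization [18].

Section 2 sets up the model. Section 3 proves the rerouting theorem, and Section 4 applies it to Poisson customers. Section 5 bounds the expected cost of a given location. Section 6 determines the optimal location and compares it with the one chosen by the heuristic of [5].

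## 2 Problem Description

Let $\mathscr A=[0,1]^2$. A location $x\in\mathscr A$ is chosen. A realization $\omega\in\{1,\dots,K\}$ then occurs with probability $P_\omega$, and customers $X_1,\dots,X_n$ are drawn independently from a density $f_\omega$. **Each $f_\omega$ is assumed to be continuous and positive on $\mathscr A$.**

Let $Z_n(x)$ be the least total Euclidean length of closed tours through $x$ that serve all customers, with at most $q=q_n$ customers served by each tour. The number of tours is free. We assume throughout that
$$q_n/\sqrt n\to c\in(0,\infty).$$
An *optimal location* is a minimizer of $\mathbb E Z_n(x)$.

Paths may cross or retrace themselves, and their length is counted with multiplicity. Let $L(S)$ be the length of a shortest closed tour through a finite set $S$. Let $\Pi$ be a Poisson process of unit intensity in the plane. The Beardwood–Halton–Hammersley theorem [7, 19] gives a constant $\beta\in(0.6,1)$ such that
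$$\frac{\mathbb E L(\Pi\cap[0,\ell]^2)}{\ell^2}\to\beta,\qquad \frac{\mathbb E L(X_1,\dots,X_n)}{\sqrt n}\to\beta\sum_\omega P_\omega\int_{\mathscr A}\sqrt{f_\omega}. \tag{1}$$

The single tour does not depend on $x$. Optimal locations are therefore the minimizers of the normalized *excess*
$$\Delta_n(x):=\frac{\mathbb E Z_n(x)-\mathbb E L(X_1,\dots,X_n)}{\sqrt n}.$$
We write $\Delta^-(x)$ and $\Delta^+(x)$ for its lower and upper limits as $n\to\infty$.

We record some standard facts. Any $s$ points in a $w\times h$ rectangle lie on a closed tour of length
$$O(\sqrt{swh}+w+h), \tag{2}$$
by the strip method [20]. Cutting such a tour into pieces shows that any $s$ customers in $\mathscr A$ can be served at cost
$$O(1+\sqrt s+s/q). \tag{3}$$
In particular $Z_n(x)=O(\sqrt n)$ deterministically, for fixed $c$.

Two tours with total load at most $q$ can be merged. Hence some optimal solution has at most $2n/q+1$ tours, and
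$$|Z_n(x)-Z_n(x')|\le 2(2n/q+1)\,|x-x'|. \tag{4}$$
The functions $\Delta_n$ are therefore Lipschitz, uniformly in $n$.

## 3 Rerouting a Tour

This section is deterministic. A *crossing* of a rectangle is a polygonal path in it from the bottom side to the top side. We begin with a form of the patching argument of [17].

**Lemma 3.1** *Let $G$ be a finite multigraph whose edges are polygonal arcs, of total length $|G|$, in a rectangle $R$. Suppose that every component has a vertex on $\partial R$, and that all vertices of odd degree lie on $\partial R$. Then $G$ is covered by a closed curve of length at most $|G|+2\operatorname{per}(R)$. If $G$ contains $k\ge1$ edge-disjoint crossings, it is also covered by $k$ crossings of at most this total length.*

*Proof* For the second claim, first delete the $k$ crossings. In both cases the vertices of odd degree lie on $\partial R$. Add $\partial R$, subdivided at the vertices on it, and add a second copy of every other boundary arc between consecutive odd vertices. All degrees are now even, and the graph together with the deleted crossings is connected.

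For the first claim, take an Euler circuit. For the second, each component has an Euler circuit that shares a vertex with one of the crossings. Insert the circuit there. □

Consider an $N\times N$ grid of cells, with $N\ge2$. Two cells are *adjacent* if they share at least a corner, and a move between adjacent cells is a *jump*. Let $H$ be any cycle passing once through every cell. Its edges, called *links*, may join arbitrarily distant cells.

**Lemma 3.2** *For every $k\ge1$ there are $k$ walks made of links and jumps, either all from the left column to the right column or all from the bottom row to the top row, that together use each link at most once and make at most $2k^2$ jumps.*

*Proof* We try to build an integer flow of value $k$ from the left column to the right column. A link can carry one unit in either direction, and jumps have unlimited capacity. Call a walk *admissible* if it never traverses a link in a direction in which that link already carries a unit.

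Start from the zero flow. While there is an admissible left–right walk with at most $k$ jumps, choose a simple one and send one unit along it. Opposite units on a link cancel. Jumps are never canceled. At value $i$, the flow contains at most $ik$ jumps. If the value reaches $k$, path decomposition gives the required walks.

Suppose the procedure stops at a value $i<k$. For each cell $v$, take the least number of jumps on an admissible walk from the left column to $v$, and let $d(v)$ be the minimum of this number and $k$. Then $d=0$ on the left column, $d=k$ on the right column, and $d$ differs by at most one on adjacent cells.

For $0\le t<k$, put $U_t=\{d\le t\}$. Every link with exactly one end in $U_t$ carries a unit out of $U_t$, since otherwise its other end would also belong to $U_t$. The net flow out of $U_t$ is $i$. Hence
$$\#\{\text{links with exactly one end in }U_t\}\le i+\#\{\text{jumps of the flow entering }U_t\}.$$
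A jump enters at most one of the sets $U_t$. Summing over $t$, at most $2ik\le2k^2$ links join cells with different values of $d$. Deleting these links breaks $H$ into at most $2k^2$ pieces, and $d$ is constant on each piece.

Fix $t\in\{1,\dots,k\}$. Every left–right sequence of adjacent cells meets $\{d=t\}$. By planar duality for the square grid [21], the set $\{d=t\}$ contains a bottom–top sequence of adjacent cells. Take a shortest chain of pieces of level $t$ from the bottom row to the top row, with consecutive pieces containing adjacent cells. Follow links within each piece and jump between pieces. This walk uses each link at most once, and it has fewer jumps than there are pieces of level $t$.

Different levels use different pieces, so these $k$ walks have the required properties. □

**Theorem 3.1** *Divide a square into $N^2$ cells of side $a$, with $N\ge2$. Let $S$ be a finite subset of the square that meets the interior of every cell. For every $k\ge1$, the set $S$ is covered by $k$ paths in the square, either all from bottom to top or all from left to right, of total length at most*
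$$L(S)+16ak^2+8Na.$$

*Proof* Choose one point of $S$ inside each cell. The arcs of an optimal tour between consecutive chosen points define the links of a cycle $H$. Apply Lemma 3.2.

Draw each jump as a segment, of length at most $3a$. Extend both ends of each walk to the appropriate sides by segments of length at most $a$. Add two copies of each of these segments to the tour. The resulting multigraph is connected, has even degrees, and contains $k$ edge-disjoint paths between the same two opposite sides. Its length is at most $L(S)+12ak^2+4ak$. Now apply Lemma 3.1, rotating the square if necessary. □

## 4 The Cost of Through Traffic

### 4.1 The Cell Problem

Let $R=[0,w]\times[0,h]$, and let $\mathbf a,\mathbf b\in[0,w]^k$ be nondecreasing vectors. Let $T(R;\mathbf a,\mathbf b)$ be the least total length of $k$ crossings that cover $\Pi\cap R$, start at the abscissae $\mathbf a$, and end, in any order, at the abscissae $\mathbf b$. For $j>0$, define
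$$e(j):=\inf\left\{\frac{\mathbb E\,T(R;\mathbf 0,\mathbf 0)}{wh}:\ w,h>0,\ k=jw\in\mathbb N\right\},\qquad \sigma(j):=e(j)-\beta.$$
Set $\sigma(0)=0$. The number $\sigma(j)$ is the extra cost per unit area of carrying $j$ paths per unit width.

**Lemma 4.1** *For all $R$, $k$, $\mathbf a$ and $\mathbf b$,*
$$\mathbb E\,T(R;\mathbf a,\mathbf b)\ge wh\,e(k/w). \tag{5}$$
*Moreover, $e$ is convex and $\max(\beta,j)\le e(j)\le\beta+j$.*

*Proof* Stack $2N$ copies of $R$, exchanging $\mathbf a$ and $\mathbf b$ in every second copy. By reflection, each copy has the same expected cost. The optimal crossings concatenate, and their ends can be joined to the left corners at cost at most $2kw$. Thus
$$2Nwh\,e(k/w)\le2N\,\mathbb E\,T(R;\mathbf a,\mathbf b)+2kw.$$
Letting $N\to\infty$ gives (5).

Let $j=\alpha_1j_1+\alpha_2j_2$ be a convex combination. For $i=1,2$, choose a rectangle, of width $w_i$, that comes within $\varepsilon$ of the infimum defining $e(j_i)$. Take $\ell$ large with $j\ell\in\mathbb N$. In $[0,\ell]^2$, place $\lfloor\alpha_i\ell/w_i\rfloor$ columns of stacked copies of the $i$th rectangle, and take optimal crossings in each copy. Project whatever protrudes above the square onto its top side.

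The remaining width and the number of missing crossings are bounded and nonnegative, and one vanishes exactly when the other does. By (2), the remaining column has expected cost $O(\ell)$. We obtain $j\ell$ crossings with deterministic endpoints and expected length at most
$$(\alpha_1e(j_1)+\alpha_2e(j_2)+\varepsilon)\ell^2+O(\ell).$$
By (5), $e$ is convex. Taking $j_1=j_2$, patching the crossings into a closed curve by Lemma 3.1, and using (1) gives $e(j)\ge\beta$.

The bound $e(j)\ge j$ is immediate. Finally, $j\ell$ copies of the left side of the square, with an optimal tour attached to one of them, give $e(j)\le\beta+j$. □

It follows that $\sigma$ is convex, nondecreasing and 1-Lipschitz on $[0,\infty)$. Since $\sigma(j)/j$ is nondecreasing,
$$\sqrt\lambda\,\sigma(J/\sqrt\lambda)\ \text{ is nondecreasing in }J\text{ and nonincreasing in }\lambda. \tag{6}$$

We next allow the endpoints to depend on the customers. Put $T_k(R):=\min_{\mathbf a,\mathbf b}T(R;\mathbf a,\mathbf b)$.

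**Lemma 4.2** *Fix $N\ge1$ and $B,\varepsilon>0$, and let $R=[0,\ell]\times[0,\ell/N]$. With probability tending to one as $\ell\to\infty$,*
$$T_k(R)\ge|R|\,e(k/\ell)-\varepsilon\ell^2\qquad\text{for all }1\le k\le B\ell.$$

*Proof* Adding a point $y$ to $\Pi$ raises $T(R;\mathbf a,\mathbf b)$ by an amount between $0$ and $2\min\{\operatorname{dist}(y,\Pi\cap R),\operatorname{diam}R\}$. This has a bounded second moment, uniformly in $y\in R$ and $\ell$. The Poincaré inequality for Poisson processes [22, Theorem 18.7] states that
$$\operatorname{Var}F(\Pi)\le\int\mathbb E\big(F(\Pi\cup\{y\})-F(\Pi)\big)^2dy.$$
Hence $\operatorname{Var}T(R;\mathbf a,\mathbf b)=O(\ell^2)$, uniformly in $k$, $\mathbf a$ and $\mathbf b$.

Fix $\eta>0$. Split the coordinates of $\mathbf a$ into at most $\lceil1/\eta\rceil$ consecutive blocks of size at most $\lceil\eta k\rceil$. Replace each coordinate by the first one in its block, and round down to a multiple of $\eta\ell$. The total displacement is at most $2\eta k\ell$. Doing the same to $\mathbf b$, we change $T$ by at most $4\eta B\ell^2$.

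For each $k$, the number of rounded pairs is bounded in terms of $\eta$, so there are $O(\ell)$ pairs in all. By (5) and Chebyshev's inequality, each satisfies $T\ge|R|e(k/\ell)-\eta\ell^2$ except with probability $O(\ell^{-2})$. Take a union bound, with $(4B+1)\eta\le\varepsilon$. □

### 4.2 The Nearly Quadratic Bound

Theorem 3.1 does not let us choose the direction of the crossings. This does no harm, because Lemma 4.2 holds for both directions at once.

**Theorem 4.1** *For $0<j\le1/2$, we have $\sigma(j)\le32\,j^2\sqrt{\log(1/j)}$.*

*Proof* Let $a=\sqrt{2\log(1/j)}>1$, $\ell=Na$, $Q=[0,\ell]^2$ and $k=\lceil j\ell\rceil$. A cell of side $a$ contains no point of $\Pi$ with probability $e^{-a^2}=j^2$.

Form $S$ by adding the centers of the empty cells to $\Pi\cap Q$. They can be inserted into the tour one at a time, each next to an already occupied cell, at cost at most $6a$ each. By (1),
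$$\mathbb E L(S)\le(\beta+6j^2/a+o(1))\,\ell^2\qquad(N\to\infty).$$

Apply Lemma 4.2 to $Q$ and to its rotation by a right angle. With probability tending to one, covering $\Pi\cap Q$ by $k$ paths in either direction costs at least $(e(j)-o(1))\ell^2$. Taking expectations in Theorem 3.1 gives
$$e(j)\le\beta+6j^2/a+16aj^2\le\beta+22aj^2.$$
Since $22\sqrt2<32$, the result follows. □

### 4.3 A Lower Bound for Arbitrary Arcs

For $p\in[0,1]$, let $\sigma^*(p):=\sup_{j\ge0}(pj-\sigma(j))$. By Lemma 4.1, $\sigma^*(0)=0$ and $0\le\sigma^*\le\beta$. Being convex, finite and lower semicontinuous, $\sigma^*$ is continuous on $[0,1]$.

For an oriented arc $\alpha$, let $|\alpha|$ be its length, and let $\operatorname{rise}(\alpha)$ be its final height minus its initial height.

**Lemma 4.3** *Fix $p\in[0,1]$ and $B,\varepsilon>0$, and let $Q=[0,\ell]^2$. With probability tending to one as $\ell\to\infty$, the following holds. Every finite family of oriented polygonal arcs in $Q$ that has its endpoints on $\partial Q$, has total length at most $B\ell^2$, and covers $\Pi\cap Q$ satisfies*
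$$\sum_\alpha\big(|\alpha|-p\operatorname{rise}(\alpha)\big)\ge(\beta-\sigma^*(p)-\varepsilon)\ell^2.$$

*Proof* Call $|\alpha|-p\operatorname{rise}(\alpha)$ the net cost of $\alpha$. It is nonnegative and additive under subdivision. Fix a small $\eta>0$ and an integer $N\ge\eta^{-2}$, and put $h=\ell/N$.

Consider the two vertical margins of $Q$ of width $\eta\ell$. By averaging, each contains a vertical line that avoids all vertices and is met by the arcs at most $B\ell/\eta$ times. Discard the parts of the arcs outside these two lines.

Cut $Q$ and the remaining arcs into $N$ horizontal strips $R_i$ of height $h$. Extend each arc that ends on one of the two lines vertically to the bottom of its strip. These operations raise the total net cost by at most $4B\ell h/\eta\le4B\eta\ell^2$.

Every arc in $R_i$ now has both ends on the horizontal sides. Let $k_i-1$ be the number of arcs joining these two sides. The total rise in $R_i$ is at most $k_ih$, and the length bound gives $k_i\le1+3BN\ell$.

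Add the left side of $R_i$ as one more crossing. For each margin, add a closed tour through a corner of $R_i$ and the points of $\Pi\cap R_i$ in that margin. With probability tending to one, the margins hold at most $3\eta\ell^2$ points. By (2) and the Cauchy–Schwarz inequality, all these additions then have total length $O(\eta\ell^2+N\ell)$.

Apply Lemma 3.1 in each strip. The original net cost is at least
$$\sum_{i=1}^N\big(T_{k_i}(R_i)-pk_ih\big)-O\big((B+1)\eta\ell^2+N\ell\big).$$
Now use Lemma 4.2 in each strip, together with $e(j)-pj\ge\beta-\sigma^*(p)$. Choosing $\eta$ small completes the proof. □

## 5 Bounds on the Expected Cost

A vehicle that leaves the facility and returns crosses a surrounding circle of radius $r$ twice. This is a traffic of $1/(\pi r)$ paths per unit width, which leads to the definition
$$\Phi(t):=\int_0^t2\pi r\,\sigma\Big(\frac1{\pi r}\Big)\,dr.$$
The function $\Phi$ is continuous and nondecreasing. Integrating $\sigma(j)\ge j-\beta$ over $r\le1/(\pi\beta)$ gives the first bound below. Theorem 4.1 and $\sigma(j)\le j$ give the second:
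$$\Phi(t)\ge\frac1{\pi\beta}\quad(t\ge1),\qquad \Phi(t)=O\big((\log t)^{3/2}\big)\quad(t\ge2). \tag{7}$$
For $b,\lambda>0$, a change of variables gives
$$\int_0^{\delta}2\pi r\sqrt\lambda\,\sigma\Big(\frac b{\pi r\sqrt\lambda}\Big)\,dr=\frac{b^2}{\sqrt\lambda}\,\Phi\Big(\frac{\delta\sqrt\lambda}b\Big). \tag{8}$$

In this section there is one realization, with density $f$, law $\mu$, and extreme values $f_{\min}$ and $f_{\max}$. The value of $c$ is fixed, and implied constants may depend on it.

We use a standard coupling. Fix $\varepsilon>0$, and take an initial segment of $X_1,X_2,\dots$ whose length is an independent Poisson variable of mean $(1-\varepsilon)n$. It is a Poisson process, and it is a subset of the customers with probability tending to one. On a square $Q\subset\mathscr A$ it can be thinned to any constant intensity up to $n\lambda_Q$, where
$$\lambda_Q:=(1-\varepsilon)\min_Qf.$$
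By (3), the event that the coupling fails contributes $o(\sqrt n)$ to the expected cost.

### 5.1 The Lower Bound

**Theorem 5.1** *Let $x\in\mathscr A$ and $\delta>0$ satisfy $\mu(B(x,\delta))<1$. Let $F$ be the maximum of $f$ on the closed disk $B(x,\delta)$ intersected with $\mathscr A$, and let $b=(1-\mu(B(x,\delta)))/c$. Then*
$$\Delta^-(x)\ge\frac{b^2}{\sqrt F}\,\Phi\Big(\frac{\delta\sqrt F}b\Big).$$

*Proof* For $0<r<\delta$, let $j(r)=b/(\pi r\sqrt F)$, and let $p(r)$ be the right derivative of $\sigma$ at $j(r)$. Put $p(r)=0$ for $r\ge\delta$. Then $p$ is nonincreasing with values in $[0,1]$, and
$$j(r)p(r)-\sigma^*(p(r))=\sigma(j(r))\qquad(0<r<\delta). \tag{9}$$
The function $\psi(y)=\int_0^{|y-x|}p(r)\,dr$ is 1-Lipschitz. Define the net cost of an oriented arc as its length minus the increase of $\psi$ along it. This is nonnegative and additive.

Take an optimal solution with at most $2n/q+1$ tours. Split each tour at a point farthest from $x$, and orient both halves from $x$ to that point. By the capacity constraint and the law of large numbers, at least $(b-o(1))\sqrt n$ tours leave $B(x,\delta)$, with probability tending to one. Therefore
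$$Z_n(x)\ge(2b-o(1))\sqrt n\int_0^\delta p(r)\,dr+\text{total net cost}. \tag{10}$$

The function $p$ is continuous at $|y-x|$ for almost every $y$. At such a point $y\ne x$, consider small squares $Q$ centered at $y$ whose upward direction points away from $x$, and put $p_Q=p(|y-x|)$. If $Q$ is small enough, $\psi$ differs on $Q$ from $p_Q$ times the height by an $\varepsilon$-Lipschitz function. Vitali's covering theorem gives finitely many disjoint such squares in $\mathscr A\setminus\{x\}$, of side at most $\varepsilon$, with
$$\sum_Q|Q|\sqrt{\lambda_Q}\,(\beta-\sigma^*(p_Q))\ge\int_{\mathscr A}\sqrt{f(y)}\,\big(\beta-\sigma^*(p(|y-x|))\big)\,dy-O(\varepsilon).$$
These squares do not depend on $n$.

Keep only the parts of the half-tours that lie in the squares. If a half-tour ends inside a square, extend it to the boundary of that square. Then replace $\psi$ in each square by its linear approximation. There are $O(\sqrt n)$ half-tours, of total length $O(\sqrt n)$, so the last two steps change the net cost by $O(\varepsilon\sqrt n)$.

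Rescale $Q$ by $\sqrt{n\lambda_Q}$. The arcs in it cover a unit Poisson process and have length $O(n)$, so Lemma 4.3 applies. In the original scale, their net cost is at least
$$|Q|\sqrt{n\lambda_Q}\,(\beta-\sigma^*(p_Q)-\varepsilon)$$
with probability tending to one. Insert this in (10), take expectations, subtract (1), and let $\varepsilon\to0$. We obtain
$$\Delta^-(x)\ge2b\int_0^\delta p(r)\,dr-\int_{\mathscr A}\sqrt{f(y)}\,\sigma^*(p(|y-x|))\,dy.$$
The last integrand is nonnegative and vanishes outside $B(x,\delta)$. Hence
$$\Delta^-(x)\ge\int_0^\delta2\pi r\sqrt F\,\big(j(r)p(r)-\sigma^*(p(r))\big)\,dr.$$
The theorem follows from (9) and (8). □

### 5.2 The Upper Bound

The tours will follow curves that leave $x$ evenly in all directions and then bend so as to share the demand almost equally.

Fix an interior point $x$ and use polar coordinates $(r,\theta)$ about it. Let $\rho(\theta)=\int f(r,\theta)\,r\,dr$, where the integral runs along the ray to $\partial\mathscr A$. This function is continuous, positive, and at most $f_{\max}$. Put
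$$U(\theta)=\int_0^\theta\rho,\qquad\kappa=\min\{1/(2\pi),\min\rho\}.$$
Take $\delta>0$ with $2\delta<\operatorname{dist}(x,\partial\mathscr A)$. Let $\chi$ be a nondecreasing $C^1$ function equal to $0$ on $[0,\delta]$ and to $1$ on $[2\delta,\infty)$, with $\chi'\le2/\delta$. Define
$$u(r,\theta):=(1-\chi(r))\frac\theta{2\pi}+\chi(r)U(\theta)\pmod1.$$

Since $\partial_\theta u\ge\kappa$, each level set $\gamma_t=\{u=t\}$ is an arc from $x$ to $\partial\mathscr A$. It is radial for $r\le\delta$ and for $r\ge2\delta$. With $A=2\pi(4+f_{\max})$,
$$|\nabla u|=\frac1{2\pi r}\quad(r\le\delta),\qquad|\nabla u|\le\frac A{2\pi r}\quad\text{everywhere}. \tag{11}$$
Splitting the next integral at $r=2\delta$ gives
$$\int_{\gamma_t}\frac f{|\nabla u|}\,ds=\int_{\gamma_t}\frac{f\,r}{\partial_\theta u}\,dr\le1+\eta,\qquad\eta:=\frac{2f_{\max}\delta^2}\kappa. \tag{12}$$

**Theorem 5.2** *For $x$, $u$ and $\eta$ as above, and $\nu=2(1+\eta)/c$,*
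$$\Delta^+(x)\le\int_{\mathscr A}\sqrt f\;\sigma\Big(\frac{\nu|\nabla u|}{\sqrt f}\Big).$$

*Proof* *Initial tours.* Let $M$ be the largest even integer not exceeding $\nu\sqrt n$. Take the $M$ curves $\gamma_{t_i}$ with $t_i=(i+\xi)/M$, where $\xi$ is uniform on $[0,1)$ and independent of the customers. Join their outer ends in consecutive pairs along $\partial\mathscr A$. This gives $M/2$ tours. By the coarea formula, their expected total length is at most $M\int_{\mathscr A}|\nabla u|+4$.

*Choice of squares.* Fix a small $\varepsilon>0$. By Vitali's theorem, there are finitely many disjoint closed squares in the interior of $\mathscr A\setminus\{x\}$ such that:

- the integral of $f+|\nabla u|$ outside the squares is at most $\varepsilon$;
- each square $Q$, with center $y$ and side $a$, has one axis parallel to $\nabla u(y)$;
- with $g=|\nabla u(y)|$, we have $ga<1/2$, and on $Q$ both $|\nabla u-\nabla u(y)|\le\varepsilon g$ and $f\le(1+\varepsilon)\min_Qf$.

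In $Q$, measure the abscissa from $y$ in the direction of $\nabla u(y)$. If $|t-u(y)|\le(1/2-\varepsilon)ga$, then $\gamma_t$ crosses $Q$ from bottom to top, staying within $\varepsilon a$ of the line of abscissa $(t-u(y))/g$. This applies to $(1-2\varepsilon)Mga+O(1)$ of our curves. Their lines are spaced $1/(Mg)$ apart.

*Rerouting in a square.* Put
$$j=\frac{\nu g}{\sqrt{\lambda_Q}},\qquad\Lambda=\lambda_Q\,(M/\nu)^2\le n\lambda_Q.$$
Thin the customers in $Q$ to a Poisson process of intensity $\Lambda$. Choose a $w\times h$ rectangle, with $k=jw\in\mathbb N$, that comes within $\varepsilon$ of the infimum defining $e(j)$. It does not depend on $n$. After scaling by $\Lambda^{-1/2}$, its width is $k/(Mg)$.

Divide the curves just described into consecutive groups of $k$, leaving out fewer than $k$. Give each group a column of $\lfloor a\sqrt\Lambda/h\rfloor$ stacked copies of the scaled rectangle, with its left side on the first line of the group. For large $n$, these columns lie in $Q$ and have disjoint interiors.

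In each copy, take optimal crossings between the left corners, and assign each Poisson point to one crossing through it. Number the $k$ crossings in uniformly random order, independently in different copies. Concatenating crossings with equal numbers gives $k$ paths along the column. Replace the part in $Q$ of each curve of the group by one of these paths, using two connecting segments of length at most $\varepsilon a+O(n^{-1/2})$.

*Loads.* The number of points assigned to a path is a sum of $\lfloor a\sqrt\Lambda/h\rfloor$ independent variables with a common law, of mean $h/j$, that does not depend on $n$. By the law of large numbers, its ratio to
$$n_Q:=\frac{n\lambda_Qa}{Mg}$$
tends to one in probability. Let the path serve as many of its points as possible, up to $n_Q$.

On $Q$ we have $\lambda_Q/g\le(1-\varepsilon^2)f/|\nabla u|$, and each replaced arc has length at least $a$. By (12), the total load along one curve is therefore at most
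$$(1-\varepsilon^2)(1+\eta)\,n/M,$$
which is less than $q/2$ for large $n$. Thus all tours are feasible.

The expected number of customers served in $Q$ is $(1-2\varepsilon-o(1))\,n\lambda_Qa^2$. Hence the expected number left unserved in $\mathscr A$ is $O(\varepsilon n)$. By (3) and Jensen's inequality, additional tours serve them at expected cost $O(\sqrt{\varepsilon n})$.

*Length.* In $Q$ we removed length at least $(1-3\varepsilon)M\int_Q|\nabla u|-O(1)$. The surviving parts of the initial tours, together with all connecting segments, therefore have expected length $O(\varepsilon\sqrt n)+O(1)$. The new paths in $Q$ have expected length at most
$$\sqrt{n\lambda_Q}\,|Q|\,\Big(\beta+\sigma\Big(\frac{\nu g}{\sqrt{\lambda_Q}}\Big)+\varepsilon\Big).$$
On $Q$, the ratios $f/\lambda_Q$ and $|\nabla u|/g$ are $1+O(\varepsilon)$. Since $\sigma$ is 1-Lipschitz and $|\nabla u|$ is integrable, summing over the squares gives
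$$\limsup_n\frac{\mathbb EZ_n(x)}{\sqrt n}\le\beta\int_{\mathscr A}\sqrt f+\int_{\mathscr A}\sqrt f\,\sigma\Big(\frac{\nu|\nabla u|}{\sqrt f}\Big)+O(\sqrt\varepsilon).$$
Let $\varepsilon\to0$ and use (1). □

Put $b=(1+\eta)/c$ and $f_\delta=\min_{B(x,\delta)}f$. Split the integral in Theorem 5.2 at $r=\delta$, and note that $r\le2$ on $\mathscr A$. By (6), (8) and (11),
$$\Delta^+(x)\le\frac{b^2}{\sqrt{f_\delta}}\,\Phi\Big(\frac{\delta\sqrt{f_\delta}}b\Big)+\frac{A^2b^2}{\sqrt{f_{\min}}}\left[\Phi\Big(\frac{2\sqrt{f_{\min}}}{Ab}\Big)-\Phi\Big(\frac{\delta\sqrt{f_{\min}}}{Ab}\Big)\right]. \tag{13}$$

## 6 The Optimal Location

We return to $K$ realizations. The excess $\Delta_n$ is the weighted average of the excesses of the individual realizations. The bounds of Section 5 can therefore be averaged as well.

### 6.1 The Size of the Excess

The first result holds for every large $c$.

**Theorem 6.1** *There are constants $C$ and $c_0$, depending only on the densities, such that for all $c\ge c_0$ and all $x\in\mathscr A$,*
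$$\frac1{Cc^2}\le\Delta^-(x)\le\Delta^+(x)\le\frac{C(\log c)^{3/2}}{c^2}.$$

*Proof* It suffices to treat one realization. For the lower bound, apply Theorem 5.1 with $\pi\delta^2f_{\max}=1/2$, and use (7).

For the upper bound at an interior point, choose $\delta$ so that $\eta\le1$. Then $1/c\le b\le2/c$, and every argument of $\Phi$ in (13) is $O(c)$, uniformly in $x$. Now use (7). The bound extends to boundary points by (4). □

To identify the dependence on $x$, we need the bracket in (13) to be small compared with $\Phi(c)$. The slow growth of $\Phi$ ensures this at almost all scales.

**Lemma 6.1** *There is a set $\mathcal E\subset[16,\infty)$, independent of the densities, such that*
$$\int_{\mathcal E\cap[16,t]}\frac{dc}c=O\big((\log\log t)^3\big),$$
*and such that $\Phi(\alpha c)/\Phi(c)\to1$ as $c\to\infty$ outside $\mathcal E$, uniformly for $\alpha$ in compact subsets of $(0,\infty)$.*

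*Proof* Put $D(c)=\log\log c$ and
$$\mathcal E:=\big\{c\ge16:\ \Phi(cD(c))>(1+1/D(c))\,\Phi(c/D(c))\big\}.$$
The convergence follows from the monotonicity of $\Phi$.

Fix $t$. Let $d=\log D(t)$ and $\varphi(s)=\log\Phi(\max\{e^s,1\})$. If $e^s\in\mathcal E\cap[16,t]$, then
$$\varphi(s+d)-\varphi(s-d)\ge\frac1{2D(t)}.$$
Since $\varphi$ is nondecreasing, (7) gives
$$\int_0^{\log t}\big(\varphi(s+d)-\varphi(s-d)\big)\,ds\le2d\,\big(\varphi(\log t+d)-\varphi(0)\big)=O(d\,D(t)).$$
The set of such $s$ therefore has measure $O(d\,D(t)^2)=O(D(t)^3)$. □

The whole interval $[1,t]$ has logarithmic measure $\log t$, so $\mathcal E$ has logarithmic density zero. Define
$$V(x):=\sum_{\omega=1}^K\frac{P_\omega}{\sqrt{f_\omega(x)}}.$$

**Theorem 6.2** *Let $\varepsilon>0$ and let $x_0$ be an interior point of $\mathscr A$. For all sufficiently large $c\notin\mathcal E$,*
$$\Delta^-(x)\ge(V(x)-\varepsilon)\frac{\Phi(c)}{c^2}\quad\text{for every }x\in\mathscr A,\qquad\Delta^+(x_0)\le(V(x_0)+\varepsilon)\frac{\Phi(c)}{c^2}.$$

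*Proof* Again it suffices to treat one realization. By uniform continuity, we can fix $\delta$ so that the quantities in Theorem 5.1 satisfy
$$c^2b^2/\sqrt F\ge f(x)^{-1/2}-\varepsilon/2\qquad\text{for every }x\in\mathscr A.$$
The argument of $\Phi$ in that theorem is $\alpha c$, with $\alpha$ in a compact subset of $(0,\infty)$ that does not depend on $x$ or $c$. Lemma 6.1 gives the lower bound.

For the upper bound, note that $\eta\to0$ and $f_\delta\to f(x_0)$ as $\delta\to0$. Fix $\delta$ with
$$(1+\eta)^2/\sqrt{f_\delta}\le f(x_0)^{-1/2}+\varepsilon/2.$$
All three arguments of $\Phi$ in (13) are then fixed multiples of $c$. By Lemma 6.1, the first value of $\Phi$ is $(1+o(1))\Phi(c)$, and the bracket is $o(\Phi(c))$. □

### 6.2 From the Median to the Mode

Let $W(x)=\mathbb E|X_1-x|$. Since $X_1$ has a density, $W$ is strictly convex. It decreases in an inward direction at every boundary point of $\mathscr A$. Its unique minimizer $x_W$, the median, is therefore interior.

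Part (a) below is the main result. Part (b) is a consequence of the classical bounds and is included for contrast.

**Theorem 6.3** *Let the densities be continuous and positive on $\mathscr A$, let $q_n/\sqrt n\to c$, and let $\varepsilon>0$.*

*(a) If $c$ is large enough and $c\notin\mathcal E$, then for all large $n$ every optimal location is within $\varepsilon$ of a minimizer of $V$. For one realization, these minimizers are the points where $f$ attains its maximum.*

*(b) If $c$ is small enough, then for all large $n$ every optimal location is within $\varepsilon$ of $x_W$.*

*Proof* (a) Given $\varepsilon'>0$, choose an interior point $x_0$ with $V(x_0)\le\min V+\varepsilon'$. Take $c$ so that Theorem 6.2 holds with $\varepsilon'$. Let $x$ be any limit point of optimal locations as $n\to\infty$. By optimality and (4), $\Delta^-(x)\le\Delta^+(x_0)$. Hence $V(x)\le\min V+3\varepsilon'$. For small $\varepsilon'$, continuity and compactness place every such $x$ within $\varepsilon/2$ of a minimizer of $V$.

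(b) The bounds of [9, 10] state that
$$\frac2q\sum_i|X_i-x|\le Z_n(x)\le\frac2q\sum_i|X_i-x|+L(x,X_1,\dots,X_n).$$
Take expectations, and use (1) and $\int\sqrt{f_\omega}\le1$. Every limit point $x$ of optimal locations satisfies $W(x)\le W(x_W)+\beta c/2$. The claim follows because the minimizer is unique. □

If every $f_\omega$ is log-concave, then $V$ is convex. The limiting location problem in (a) is then a convex program in two variables, and it requires no routing computation.

### 6.3 Comparison with the Simchi-Levi Approach

In the present model, the criterion of [5], described in [6, Section 3], becomes
$$\frac nq\,W(x)+\Big(1-\frac1q\Big)\,\mathbb E\min_i|X_i-x|.$$
Let $x_n^{SL}$ minimize it over $\mathscr A$, and let $x_n^*$ be an optimal location. The following is a counterpart, for the true excess cost, of the unbounded ratio in [6, Theorem 3.3].

**Theorem 6.4** *As $c\to\infty$ outside $\mathcal E$, the lower and upper limits in $n$ of $\Delta_n(x_n^{SL})/\Delta_n(x_n^*)$ both tend to $V(x_W)/\min V$. For one realization this equals $\sqrt{f_{\max}/f(x_W)}$, which can be arbitrarily large.*

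*Proof* The second term of the criterion is bounded and $n/q\to\infty$, so $x_n^{SL}\to x_W$. By (4) and Theorem 6.2, the lower and upper limits of $\Delta_n(x_n^{SL})$ are $(V(x_W)+o(1))\Phi(c)/c^2$. As in the proof of Theorem 6.3, those of $\Delta_n(x_n^*)$ are $(\min V+o(1))\Phi(c)/c^2$.

Finally, take $f$ symmetric about the center of $\mathscr A$ and very small there. Then $x_W$ is the center, while $f_{\max}\ge1$. □

This ratio concerns the excess, which is the part of the cost that the location can affect. By Theorem 6.1, the total expected costs of any two locations in $\mathscr A$ differ asymptotically by a factor $1+O(c^{-2}(\log c)^{3/2})$.

## 7 Conclusions

For continuous positive demand and capacity $q\sim c\sqrt n$, the optimal facility is near the median when $c$ is small. It is near a mode when $c$ is large and outside a sparse exceptional set. For all large $c$, the price of the capacity constraint is quadratic in the number of tours, up to a logarithmic factor.

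Two questions remain open. The first is whether the exceptional set can be removed. It arises only from the factor $\sqrt{\log(1/j)}$ in Theorem 4.1, which accounts for empty cells. A bound $\sigma(j)=O(j^2)$ would make $\Phi$ slowly varying, and would give Theorems 6.2–6.4 with no exceptions. The second is whether the mode remains optimal throughout the range $\sqrt n\ll q\ll n$, which our order of limits does not cover.
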